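\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{The Critical Learning Rate of Robust $Q$-learning\\ under Wasserstein Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neufeld and Sester proved that their Wasserstein-robust $Q$-learning algorithm converges for all Robbins--Monro learning rates. We show that the stability and finite-time guarantees of classical $Q$-learning do not extend to it. Although its updates are unbiased samples of a contraction, a small constant learning rate can make it diverge almost surely, already with five states, one action and a constant reward. For $N$ state-action pairs and a discount factor $\alpha\ge\alpha_0>1/2$, the critical learning rate is of order $(1-\alpha)^2/\log N$. As $\alpha\to1$ and $N\to\infty$, the constant lies between $2$ and $4$. The stability half of this result holds along every irreducible trajectory, whatever its mixing time. The instability also affects learning rates for which convergence is guaranteed: with the standard rescaled linear rate, the algorithm can need exponentially many steps in $1/(1-\alpha)$.
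\end{abstract}

\section{Introduction}

The $Q$-learning algorithm solves a Markov decision problem by repeatedly moving one entry of a table towards a sampled target. The length of the move is set by the \emph{learning rate}. In the classical algorithm, the target is a reward plus a discounted entry of the table. The iterates therefore stay bounded for all learning rates in $[0,1]$.

Convergence was proved in \cite{WD} and \cite{JJS}, and finite-time bounds in \cite{EM}, \cite{Li}, \cite{Peng} and \cite{Wain}, among others. The best of these bounds use constant learning rates, or rescaled linear rates such as $1/(1+(1-\alpha)k)$, where $\alpha$ is the discount factor. The rescaling avoids the exponential dependence on $1/(1-\alpha)$ caused by the rate $1/k$, see \cite{EM} and \cite{Wain}.

Robust Markov decision problems (\cite{Iy}, \cite{NE}) replace the transition law by the worst law in an ambiguity set. A $Q$-learning algorithm for Kullback--Leibler balls was given in \cite{Liu}, and one for total variation balls in \cite{JL}. For Wasserstein balls, Neufeld and Sester \cite{NS} used duality to construct an unbiased target and proved almost sure convergence under the Robbins--Monro conditions. Lauri\`ere, Neufeld and Park \cite{LNP} obtained finite-time bounds for a mean-field version with polynomial learning rates, under a restriction on the discount factor. We know of no earlier lower bound specific to this update.

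This paper determines how much of the classical theory survives for the algorithm of \cite{NS}. We construct examples on which it diverges almost surely once a constant learning rate exceeds a multiple of $(1-\alpha)^2/\log N$, where $N$ is the size of the table. We prove that it is stable below a threshold which is asymptotically within a factor $2$ of this one. We then show that the rescaled linear rate can take exponential time.

The closest positive results concern general contractive stochastic approximation. For synchronous updates, learning rates of order $(1-\alpha)^2/\log N$ are known to suffice \cite{CMSS1}; see \cite{Ch} and \cite{CMZ} for further moment and tail bounds under multiplicative noise. For a single trajectory, the corresponding condition in \cite{CMSS2} also involves the mixing time and the smallest stationary probability. Our condition involves neither, and our examples show that its order is necessary. The stability proof uses return times, which also appear, in a different way, in the analysis of classical $Q$-learning in \cite{Peng}.

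The examples combine two known effects. The first is the bias of a maximum of noisy estimates, observed in \cite{TS} and turned into a polynomial lower bound for classical $Q$-learning in \cite{Li}. The second is multiplicative noise, which can destabilize even a scalar recursion if it is large, see \cite[Proposition 9.5]{Wu}. The noise of the Wasserstein target is too small for that. However, it makes the bias proportional to the current error, and this feedback causes the divergence.

Section~\ref{sec:setting} recalls the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:exa} presents the examples. Auxiliary results are collected in Appendix~\ref{sec:aux}, and the main results are proved in Appendix~\ref{sec:proofs}.

\section{Setting and Preliminaries}\label{sec:setting}

\subsection{Setting}

Let $\X\subset\R^d$ and $A$ be finite sets of states and actions. Let $r:\X\times A\times\X\to\R$ be a reward function, let $\widehat\PP(x,a)$ be a reference kernel, and let
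\[
\alpha\in(0,1),\qquad H:=\frac1{1-\alpha}.
\]
Fix $q\in\N$ and $\varepsilon>0$. We write $c(x,y):=\|x-y\|^q$ and denote the $q$-Wasserstein distance by $W_q$. The optimal robust $Q$-value function $Q^*$ is the unique solution of
\[
Q^*(x,a)=\min_{\PP:\,W_q(\PP,\widehat\PP(x,a))\le\varepsilon}\ \sum_{y\in\X}\PP(\{y\})\Big(r(x,a,y)+\alpha\max_{a'\in A}Q^*(y,a')\Big).
\]

The data form one trajectory with $X_{t+1}\sim\widehat\PP(X_t,a_t)$. The actions come from a stationary, possibly randomized, policy under which $S_t:=(X_t,a_t)$ is an irreducible Markov chain on $\X\times A$. We call these objects, together with an initial state and an initial table $Q_0$, an \emph{instance}.

\subsection{The Robust $Q$-learning Algorithm}

For $g:\X\to\R$ and $\lambda\ge0$, put $g^{\lambda c}(x):=\max_{y\in\X}\{g(y)-\lambda c(x,y)\}$. Let $(\gamma_k)_{k\in\N}\subset(0,1]$ be learning rates. At time $t$, \cite[Algorithm 1]{NS} forms
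\[
f_t(y):=r(X_t,a_t,y)+\alpha\max_{a'\in A}Q_t(y,a').
\]
Before seeing $X_{t+1}$, it chooses a maximizer $\lambda_t$ of $\lambda\mapsto\E_{\widehat\PP(S_t)}[-(-f_t)^{\lambda c}]-\varepsilon^q\lambda$ on $[0,\infty)$. If $S_t$ is being visited for the $k$-th time, it sets
\begin{equation}\label{eq:alg}
Q_{t+1}(S_t):=(1-\gamma_k)Q_t(S_t)+\gamma_k\big(-(-f_t)^{\lambda_tc}(X_{t+1})-\varepsilon^q\lambda_t\big)
\end{equation}
and leaves the other entries unchanged. Our results hold for every choice of maximizer. By the main theorem of \cite{NS}, $Q_t\to Q^*$ almost surely if $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

\begin{defn}[Critical learning rate]
The algorithm is \emph{stable} on an instance if $\sup_t\E\|Q_t\|_\infty^2<\infty$. We denote by $\gamma^*(\alpha,N)$ the supremum of all $\bar\gamma\le1$ such that it is stable for every constant learning rate $\gamma\le\bar\gamma$ on every instance with discount factor $\alpha$ and $|\X||A|\le N$.
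\end{defn}

For classical $Q$-learning the analogous quantity equals $1$.

\section{The Critical Learning Rate}\label{sec:main}

All lower bounds are attained on the instances of Example~\ref{exa:main}. These have a single action, which we omit from the notation, and a distinguished state $\ell_0$. They satisfy
\[
\X\subset\R,\qquad r\equiv1,\qquad Q_0\equiv0,\qquad Q^*\equiv H,
\]
and they exist for every $q$ and $\varepsilon$. Below, $c_0,C_0,c_1$ are positive absolute constants. The other constants are positive and depend only on their subscript.

\begin{thm}[Divergence]\label{thm:div}
Let $N\ge5$, let the learning rate be a constant $\gamma$, and assume one of the following:
\begin{itemize}
\item[(i)] $C_0(1-\alpha)^2\le\gamma\le c_0$;
\item[(ii)] $\nu>0$, $N\ge N_\nu$, and $(4+\nu)(1-\alpha)^2\le\gamma\log N\le c_\nu$;
\item[(iii)] $\alpha\ge\alpha_0>1/2$ and $C_{\alpha_0}/\log N\le\gamma\le c_{\alpha_0}$.
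\end{itemize}
Then Example~\ref{exa:main} contains an instance with at most $N$ states on which
\[
\liminf_{t\to\infty}\frac1t\log\big(Q^*(\ell_0)-Q_t(\ell_0)\big)>0\qquad\text{almost surely.}
\]
If every update is followed by a projection onto $[0,H]$, then on the same instance $\limsup_{t}\big(Q^*(\ell_0)-Q_t(\ell_0)\big)\ge H/2$ almost surely.
\end{thm}

On these instances classical $Q$-learning converges for every constant $\gamma$. Its error shrinks by the factor $1-\gamma/H$ over each period in which all states are visited.

The next result shows that no instance is much worse than our examples.

\begin{thm}[Stability]\label{thm:stab}
Consider any instance with $|\X||A|\le N$, where $N\ge2$. The algorithm is stable for every constant learning rate $\gamma$ with
\begin{equation}\label{eq:cond}
\sqrt{\tfrac12\gamma\log N}+\gamma<\log(1/\alpha).
\end{equation}
\end{thm}

\begin{cor}\label{cor:crit}
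For $\alpha<1/2$ we have $\gamma^*(\alpha,N)=1$. For $1/2<\alpha_0\le\alpha<1$ and $N\ge5$,
\[
\frac14\,\frac{(1-\alpha)^2}{\log N}\le\gamma^*(\alpha,N)\le C'_{\alpha_0}\frac{(1-\alpha)^2}{\log N}.
\]
Moreover, as $\alpha\to1$ and $N\to\infty$ at arbitrary relative speeds,
\[
2-o(1)\le\frac{\gamma^*(\alpha,N)\log N}{(1-\alpha)^2}\le4+o(1).
\]
\end{cor}

Decreasing learning rates eventually fall below $\gamma^*$, but by then the error can be very large. Both schedules in the next theorem satisfy the hypotheses of \cite{NS}.

\begin{thm}[Exponentially slow convergence]\label{thm:slow}
For each of the following schedules, Example~\ref{exa:main} contains five-state instances, indexed by $\alpha$, on which the stated bound holds with probability tending to $1$ as $\alpha\to1$.
\begin{itemize}
\item[(i)] If $\gamma_k=1/(1+(1-\alpha)k)$, then
\[
Q^*(\ell_0)-Q_t(\ell_0)\ge\min\Big\{c_1H,\ \frac{e^{c_1H}}{t+1}\Big\}\qquad\text{for all }t\ge0.
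\]
All expected hitting times of the underlying chain are $O(H^4)$.
\item[(ii)] If $\gamma_k=k^{-\omega}$ for a fixed $\omega\in(1/2,2/3)$, then
\[
\sup_{t\ge0}\big(Q^*(\ell_0)-Q_t(\ell_0)\big)\ge\exp\big(c_1H^{2/\omega-3}\big).
\]
\end{itemize}
\end{thm}

With the schedule in (i), the algorithm thus needs about $e^{c_1H}$ steps to reach error $1$. With the same schedule, synchronous classical $Q$-learning needs only polynomially many \cite{Wain}.

\begin{rem}
The experiments in \cite{NS} use $\alpha=0.45$, where the iterates are always bounded. We do not close the gap between the constants $2$ and $4$, and we make no claim about $\alpha=1/2$ or $\omega\ge2/3$. The remaining constants have not been optimized.
\end{rem}

\section{Examples}\label{sec:exa}

\begin{exa}\label{exa:main}
Let $\alpha\ge1/2$, $n\in\N$, $p\in[1/2,1)$ and $0<\delta\le1/(3H)$. Multiplying $\X$ and $\varepsilon$ by a common factor does not change the iterates, so we may take $\varepsilon^q=p$. The $4n+1$ states are
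\[
L:=\{\ell_0,\dots,\ell_n,d_1,\dots,d_n\},\qquad K:=\{h_1,\dots,h_n\},\qquad z_1,\dots,z_n.
\]
Choose $\delta'>0$ with $(1+2\delta')^q\le1+\delta$. Place $L$ in $[-\delta',0]$ and $K$ in $(1,1+\delta']$, and put $z_i:=2+i/\delta$. Then
\begin{equation}\label{eq:geom}
c\le\delta\ \text{ on }L\times L,\qquad 1<c\le1+\delta\ \text{ on }L\times K,\qquad c(z_i,y)\ge1/\delta\ \text{ for }y\ne z_i.
\end{equation}
Let $r\equiv1$, $Q_0\equiv0$ and $X_0=\ell_0$. With $\ell_{n+1}:=\ell_0$, the reference kernel is as follows, for $1\le i\le n$.
\begin{center}
\begin{tabular}{c|l}
state & next state\\\hline
$\ell_0$ & $\ell_1$\\
$\ell_i$ & $d_i$ with probability $1-p$, and $h_i$ with probability $p$\\
$d_i$ & $h_i$\\
$h_i$ & $z_i$\\
$z_i$ & $z_i$ with probability $1-\delta$ (a \emph{loop}), and $\ell_{i+1}$ with probability $\delta$ (an \emph{exit})
\end{tabular}
\end{center}
The chain is irreducible, and $Q^*\equiv H$ because the reward is constant.
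\end{exa}

\begin{rem}
Informally, for $p=1/2$ the example works as follows. The states $z_i$ are nearly out of the adversary's reach, so the errors at $z_i$ and $h_i$ become negligible. Let $m$ be the largest error on $L$. At $\ell_i$ the optimal multiplier is about $\alpha m$, and the error of the target is about $\frac32\alpha m$ or $\frac12\alpha m$, with equal probabilities. The errors at $\ell_1,\dots,\ell_n$ therefore fluctuate around a common level with relative variance about $\gamma/8$. The adversary selects the largest of them, which exceeds that level by the factor $1+\frac12\sqrt{\gamma\log n}$ for large $n$. The level grows when this factor exceeds $1/\alpha$.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{BDT} D.~Bartl, S.~Drapeau, L.~Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Math. Finance} 30, 2020.
\bibitem{Ch} S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.
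\bibitem{CMSS1} Z.~Chen, S.~T.~Maguluri, S.~Shakkottai, K.~Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{NeurIPS}, 2020.
\bibitem{CMSS2} Z.~Chen, S.~T.~Maguluri, S.~Shakkottai, K.~Shanmugam. A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. \emph{Oper. Res.} 72, 2024.
\bibitem{CMZ} Z.~Chen, S.~T.~Maguluri, M.~Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.
\bibitem{EM} E.~Even-Dar, Y.~Mansour. Learning rates for $Q$-learning. \emph{J. Mach. Learn. Res.} 5, 2003.
\bibitem{Iy} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.
\bibitem{JJS} T.~Jaakkola, M.~Jordan, S.~Singh. On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Comput.} 6, 1994.
\bibitem{JL} Y.~Jiao, G.~Li. Provably efficient $Q$-learning for robust reinforcement learning. arXiv:2610.35656, 2026.
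\bibitem{LNP} M.~Lauri\`ere, A.~Neufeld, K.~Park. Robust $Q$-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356, 2026.
\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Li} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, Y.~Chi. Is $Q$-learning minimax optimal? A tight sample complexity analysis. \emph{Oper. Res.} 72, 2024.
\bibitem{Liu} Z.~Liu, Q.~Bai, J.~Blanchet, P.~Dong, W.~Xu, Z.~Zhou, Z.~Zhou. Distributionally robust $Q$-learning. \emph{ICML}, 2022.
\bibitem{NS} A.~Neufeld, J.~Sester. Robust $Q$-learning algorithm for Markov decision processes under Wasserstein uncertainty. \emph{Automatica} 168, 2024. arXiv:2210.00898.
\bibitem{NE} A.~Nilim, L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.
\bibitem{No} J.~R.~Norris. \emph{Markov Chains}. Cambridge University Press, 1997.
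\bibitem{Peng} Y.~Peng. Hitting-time bounds for asynchronous $Q$-learning. arXiv:2610.13901, 2026.
\bibitem{TS} S.~Thrun, A.~Schwartz. Issues in using function approximation for reinforcement learning. \emph{Proc. Connectionist Models Summer School}, 1993.
\bibitem{Wain} M.~J.~Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for $Q$-learning. arXiv:1905.06265, 2019.
\bibitem{WD} C.~Watkins, P.~Dayan. $Q$-learning. \emph{Mach. Learn.} 8, 1992.
\bibitem{Wu} W.~B.~Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.
\end{thebibliography}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Auxiliary Results}\label{sec:aux}

We begin with two lemmas that apply to every instance.

\begin{lem}\label{lem:dual}
Let $g:\X\to[0,R]$ and let $\PP$ be a probability measure on $\X$. Let $\lambda$ minimize $\Phi(\lambda):=\E_\PP[g^{\lambda c}]+\varepsilon^q\lambda$ on $[0,\infty)$, and put $Y:=g^{\lambda c}+\varepsilon^q\lambda$. Then
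\[
\E_\PP[Y]=\max_{W_q(\PP',\PP)\le\varepsilon}\E_{\PP'}[g]\le R,\qquad 0\le\varepsilon^q\lambda\le Y\le\varepsilon^q\lambda+R\le2R.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The equality is Wasserstein duality, see \cite[Theorem 2.4]{BDT}. The inequalities follow from $0\le g\le g^{\lambda c}\le R$ and $\varepsilon^q\lambda\le\E_\PP[Y]$.
\end{proof}

Put $\bar Q:=\max\{\max Q_0,\,H\max r\}$, $U_t:=\bar Q-Q_t$ and $g_t:=\bar Q-f_t$. Then $\lambda_t$ minimizes $\Phi$ for $g_t$ and $\widehat\PP(S_t)$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:U}
U_{t+1}(S_t)=(1-\gamma_k)U_t(S_t)+\gamma_kY_t,\qquad Y_t:=g_t^{\lambda_tc}(X_{t+1})+\varepsilon^q\lambda_t.
\end{equation}
From now on we call $Y_t$ the target. Induction and Lemma~\ref{lem:dual} give $U_t\ge0$ and
\begin{equation}\label{eq:R}
0\le g_t\le R_t:=r_0+\alpha\|U_t\|_\infty,\qquad r_0:=(1-\alpha)\bar Q-\min r.
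\end{equation}

\begin{lem}\label{lem:step}
Let $b\ge2$, $\gamma\in(0,1]$, $u,R\ge0$ and $\kappa:=e^{b\gamma/8}$. Let $Y\ge0$ be a random variable with values in an interval of length $R$ and with $\E Y\le R$. Then
\[
\E\big[((1-\gamma)u+\gamma Y)^b\big]\le(1-\gamma)u^b+\gamma(\kappa R)^b.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The case $R=0$ is trivial, so we scale to $R=1$. Put $\xi:=Y-\E Y$ and $F(v):=\E[(v+\gamma\xi)_+^b]$. The left-hand side is at most $F(v)$ for $v:=(1-\gamma)u+\gamma$.

If $u\ge1$, then $v\ge1$, and Hoeffding's lemma gives $F(v)\le v^b\,\E e^{b\gamma\xi/v}\le v^be^{b^2\gamma^2/(8v^2)}$. Since $\kappa^x\le1+x(\kappa-1)$ on $[0,1]$,
\[
F(v)^{1/b}\le v\kappa^{\gamma/v^2}\le v+\gamma(\kappa-1)=(1-\gamma)u+\gamma\kappa.
\]
The claim follows by convexity. In particular, $F(1)-1\le\gamma(\kappa^b-1)$.

If $u<1$, then $v\le1$. By Jensen's inequality $F'(v)\ge bv^{b-1}$, so $F(v)-v^b$ is nondecreasing on $[0,\infty)$. Hence $F(v)\le v^b+\gamma(\kappa^b-1)\le(1-\gamma)u^b+\gamma\kappa^b$.
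\end{proof}

The remaining lemmas concern Example~\ref{exa:main}. There $U_t=Q^*-Q_t$, $U_0\equiv H$ and $g_t=\alpha U_t$. We write
\[
m_t:=\max_LU_t,\qquad\psi_t:=\max_KU_t,\qquad\phi_t:=\max_iU_t(z_i),\qquad M_t:=\max_\X U_t,
\]
and drop the index $t$ when describing a single update. Every target satisfies $0\le Y\le2M$.

\begin{lem}\label{lem:targets}
The targets obey the following bounds.
\begin{itemize}
\item[(a)] At $\ell_0$ we have $Y\ge\alpha m$.
\item[(b)] At $\ell_i$ with $i\ge1$ we have $Y\ge\alpha\zeta\,((1-3\delta)m-\psi)$. Here $\zeta=1+p$ if the next state is $d_i$, and $\zeta=p$ if it is $h_i$.
\item[(c)] At every state of $L$ we have $Y\ge m/5$.
\item[(d)] At $h_i$, and in every loop at $z_i$, we have $Y\le\alpha U(z_i)+3\delta M\le M$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:targets}]
We use \eqref{eq:geom} and $\delta\le1/6$ throughout.

(a) The transition is deterministic, so $Y$ equals the maximum in Lemma~\ref{lem:dual}. The ball contains every point mass on $L$.

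(b) Suppose that $(1+\delta)\lambda<\alpha(m-\psi)$. Then every maximizer $y$ in the definition of $g^{\lambda c}(h_i)$ lies outside $K$, and so has $c(h_i,y)>1$. The right derivative of $\lambda\mapsto g^{\lambda c}(h_i)$ is therefore less than $-1$. Since $g^{\lambda c}(d_i)$ is nonincreasing in $\lambda$, the right derivative of $\Phi$ is less than $-p+\varepsilon^q=0$. This contradicts optimality. Hence
\[
\lambda\ge\frac{\alpha(m-\psi)}{1+\delta}\ge\alpha((1-\delta)m-\psi).
\]
If the next state is $h_i$, the claim follows from $Y\ge p\lambda$. If it is $d_i$, it follows from $Y\ge\alpha m+(p-\delta)\lambda\ge\alpha m+p(1-2\delta)\lambda$.

(c) The next state lies in $L\cup K$, so $Y\ge\alpha m-(1+\delta-p)\lambda$. Also $Y\ge p\lambda$. Eliminating $\lambda$ gives $Y\ge p\alpha m/(1+\delta)\ge m/5$.

(d) A transport of cost at most $p$ moves at most mass $\delta$ away from $z_i$. At $h_i$ the transition is deterministic, so $Y\le\alpha U(z_i)+\delta M$. At $z_i$, every measure in the ball gives mass at least $1-2\delta$ to $z_i$. The target of an exit is nonnegative, so the target of a loop satisfies
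\[
(1-\delta)Y\le\alpha\big((1-2\delta)U(z_i)+2\delta M\big).
\]
This gives the first inequality. The second holds because $3\delta\le1-\alpha$.
\end{proof}

Suppose that $U(z_i)=u$, and that consecutive loops with learning rates $\gamma_j$, $j\in\mathcal J$, are made while $M\le\bar M$. By (d), afterwards
\begin{equation}\label{eq:loops}
U(z_i)\le u\prod_{j\in\mathcal J}(1-\gamma_j/H)+3\delta H\bar M.
\end{equation}

\emph{Round $k$} is the period from the $k$-th to the $(k+1)$-st visit to $\ell_0$. In it, each $\ell_i$ and each $h_i$ is updated exactly once, with rate $\gamma_k$, and each $d_i$ at most once. Let $u_k(i)$ be the value of $U(\ell_i)$ at the start of round $k$. By (a),
\begin{equation}\label{eq:decay}
u_{k+1}(0)\ge(1-\gamma_k/H)\,u_k(0),
\end{equation}
so $m_t>0$ for all $t$.

Write $1+\xi_{k,i}$ for the factor $\zeta$ at $\ell_i$ in round $k$, and put $\xi_{k,0}:=0$. The variables $\xi_{k,i}$ with $i\ge1$ are i.i.d.\ and centered, with values in $\{p-1,p\}$. Let $\G_k:=\sigma(\xi_{j,i}:j<k,\ i\le n)$. Let $\rho_k$ be the maximum of $\psi_t/m_t$ over round $k$, and put
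\[
e_k:=\min\{1,\ \rho_k+3\delta+\gamma_k\}.
\]
During round $k$ we have $m_t\ge(1-\gamma_k)\max_ju_k(j)$. Therefore (a), (b) and $Y\ge0$ give, for $0\le i\le n$,
\begin{equation}\label{eq:rec}
u_{k+1}(i)\ge(1-\gamma_k)u_k(i)+\gamma_k\alpha(1-e_k)(1+\xi_{k,i})\max_ju_k(j).
\end{equation}

We compare \eqref{eq:rec} with a process driven by the $\xi_{k,i}$ alone. Fix a level $w\in(0,1)$ and a \emph{window} of rounds $k_0\le k<k_1\le\infty$. Put $Z_{k_0}(i):=0$ for $0\le i\le n$, and define
\begin{gather*}
I_k:=\one\{\max_iZ_k(i)\ge w\},\qquad\alpha_k:=\alpha(1+wI_k),\qquad G_k:=1-\gamma_k+\gamma_k\alpha_k,\\
\theta_k:=\gamma_k\alpha_k/G_k,\qquad Z_{k+1}(i):=(1-\theta_k)Z_k(i)+\theta_k\xi_{k,i}.
\end{gather*}
Then $Z_k$ and $\theta_k$ are $\G_k$-measurable, $Z_k(0)=0$, and $p-1\le Z_k(i)\le p$. Since $G_k$ lies between $1$ and $\alpha_k$,
\begin{equation}\label{eq:theta}
\alpha\gamma_k\le\theta_k\le(1+w)\gamma_k.
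\end{equation}

\begin{lem}\label{lem:growth}
Assume that $\gamma_k\le\gamma\le1/16$ on the window. Then, for all finite $k\in[k_0,k_1]$,
\[
\log u_k(0)\ge\log\min_iu_{k_0}(i)+\sum_{j=k_0}^{k-1}\Big(\gamma_j\big(I_j\log(1+w)+\log\alpha\big)-16\gamma e_j\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $B_{k_0}:=\min_iu_{k_0}(i)$ and $B_{k+1}:=B_kG_k(1-8\gamma e_k)$. We claim that $u_k(i)\ge B_k(1+Z_k(i))$ for all $i$. This holds for $k=k_0$. If it holds for $k$, then $\alpha\max_ju_k(j)\ge\alpha_kB_k$, and \eqref{eq:rec} yields
\[
u_{k+1}(i)\ge B_kG_k\big(1+Z_{k+1}(i)-\theta_ke_k(1+\xi_{k,i})\big).
\]
Since $\theta_k\le2\gamma$ and $1+\xi_{k,i}\le2\le4(1+Z_{k+1}(i))$, the claim holds for $k+1$. Now take $i=0$. Concavity gives $\log G_j\ge\gamma_j\log\alpha_j$, and $\log(1-x)\ge-2x$ on $[0,1/2]$.
\end{proof}

It remains to show that $I_k=1$ often and that $e_k$ is small.

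\begin{lem}\label{lem:freq}
In each of the following cases,
\begin{equation}\label{eq:freq}
\PP(I_{k+T}=1\mid\G_k)\ge p_*\qquad\text{whenever }k_0\le k\le k_1-T.
\end{equation}
In (a) and (b) we take $p=1/2$ and $T:=\lceil(2/\gamma)\log(1/\gamma)\rceil$.
\begin{itemize}
\item[(a)] Let $n=1$, $w=\sqrt\gamma/8$ and $p_*=1/8$. Assume that $(1-10^{-3})\gamma\le\gamma_k\le\gamma$ on the window, and that $\gamma$ and $1-\alpha$ are below a small absolute constant.
\item[(b)] Let $\sigma\in(0,1/4)$, $w=\frac12(1-2\sigma)\sqrt{\gamma\log n}$ and $p_*=1-\sigma$. Assume that $\gamma_k=\gamma$, that $n$ is large, and that $\gamma\log n$ and $1-\alpha$ are small, all in terms of $\sigma$.
\item[(c)] Let $\gamma_k=\gamma$, $w<p$, $T=\lceil(2/\gamma)\log(1/(p-w))\rceil$ and $p_*=1-\exp(-n(1-p)^T)$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
In (c) we have $\theta_j\ge\gamma/2$. If $\xi_{j,i}=p$ for $k\le j<k+T$, then $p-Z_{k+T}(i)\le(1-\gamma/2)^T\le p-w$. These $n$ events are independent of each other and of $\G_k$, and each has probability $(1-p)^T$. This proves (c).

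Put $\eta:=10^{-3}$ in (a) and $\eta:=\sigma^2/52$ in (b). We may assume that $w$, $1-\alpha$ and $\sqrt\gamma$ are at most $\eta$. Then \eqref{eq:theta} gives $|\theta_j-\gamma|\le2\eta\gamma\le\gamma/2$. Working with the coordinates $1\le i\le n$, start from $\Sigma_k=F_k=0$ and define
\[
\Sigma_{j+1}:=(1-\gamma)\Sigma_j+\gamma\xi_j,\qquad F_{j+1}:=(1-\gamma)F_j+(\theta_j-\gamma)\xi_j.
\]
The remainder $D_j:=Z_j-\Sigma_j-F_j$ satisfies $\|D_k\|_\infty\le1/2$ and
\[
D_{j+1}=(1-\theta_j)D_j-(\theta_j-\gamma)(\Sigma_j+F_j).
\]

All probabilities below are conditional on $\G_k$. Put $\mu:=\sqrt{\gamma\log(2n)}$. By Hoeffding's lemma, the coordinates of $\Sigma_j$ and $F_j$ are sub-Gaussian with variance proxies $\gamma/4$ and $\eta^2\gamma$. Thus $\E\|\Sigma_j\|_\infty\le\mu$ and $\E\|F_j\|_\infty\le2\eta\mu$, and consequently
\[
\E\|D_{j+1}\|_\infty\le(1-\gamma/2)\,\E\|D_j\|_\infty+3\eta\gamma\mu.
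\]
Since $(1-\gamma/2)^T\le\gamma$, we get $\E\|Z_{k+T}-\Sigma_{k+T}\|_\infty\le8\eta\mu+\gamma/2\le9\eta\mu$. Markov's inequality gives, for $x>0$,
\begin{equation}\label{eq:markov}
\PP(I_{k+T}=1)\ge\PP\Big(\max_{1\le i\le n}\Sigma_{k+T}(i)\ge w+x\Big)-\frac{9\eta\mu}{x}.
\end{equation}
The variables $\Sigma_{k+T}(i)$ are i.i.d. Each is a sum of independent centered terms bounded by $\gamma/2$, with total variance
\[
v=\frac{\gamma\,(1-(1-\gamma)^{2T})}{4(2-\gamma)}\in[\gamma/8,\gamma/4].
\]

In (a), take $x=w$, so that $w+x\le\sqrt{v/2}$. A standard normal variable exceeds $1/\sqrt2$ with probability greater than $0.23$. By the central limit theorem, the first term in \eqref{eq:markov} is at least $1/5$ for small $\gamma$. The second is at most $0.06$.

In (b), we use Kolmogorov's lower bound \cite[Lemma 8.1]{LT}. It states that for each $\sigma>0$ there are $\Lambda_\sigma,\epsilon_\sigma>0$ such that a sum $\Sigma$ of independent centered variables bounded by $a$, with variance $v$, satisfies
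\[
\PP(\Sigma>y)\ge\exp\big(-(1+\sigma)y^2/(2v)\big)\qquad\text{if }\ \Lambda_\sigma\sqrt v\le y\le\epsilon_\sigma v/a.
\]
Take $x=\frac12\sigma\sqrt{\gamma\log n}$ and $y=w+x$. The conditions on $y$ hold when $n$ is large and $\gamma\log n$ is small. Moreover $y^2/(2v)\le(1-\sigma)^2\log n$, so each coordinate exceeds $y$ with probability at least $n^{\sigma-1}$. The first term in \eqref{eq:markov} is thus at least $1-\exp(-n^\sigma)\ge1-\sigma/2$. The second is at most $26\eta/\sigma=\sigma/2$.
\end{proof}

The variables $I_{k+T}-\E[I_{k+T}\mid\G_k]$ are bounded by $1$ and form martingale differences along each residue class modulo $T$. Hence \eqref{eq:freq} has two consequences. On an infinite window, the strong law for martingales gives
\begin{equation}\label{eq:lln}
\liminf_{k\to\infty}\frac1k\sum_{j=k_0}^{k-1}I_j\ge p_*\qquad\text{almost surely.}
\end{equation}
On a window of length $\Delta>T$, the sum of these differences has second moment at most $T\Delta$, so
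\begin{equation}\label{eq:cheb}
\PP\Big(\sum_{j=k_0}^{k_1-1}I_j<p_*(\Delta-T)-x\Big)\le\frac{T\Delta}{x^2},\qquad x>0.
\end{equation}

The last two lemmas control $e_k$, first for constant and then for decreasing learning rates.

\begin{lem}\label{lem:const}
Let $\gamma_k=\gamma\le1/250$ for all $k$, and let $\delta=\gamma^2/(80nH)$. Then $\limsup_k\frac1k\sum_{j\le k}e_j\le1100\gamma$ almost surely.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
A superscript $(k)$ denotes the value at the start of round $k$. Let $\bar M$ be the maximum of $M_t$ over that round. By \eqref{eq:loops} and $Y\le2M$, no entry rises by more than $(3\delta H+2\gamma)\bar M\le3\gamma\bar M$ during the round. Hence $\bar M\le2M^{(k)}$.

Let $J_k$ be the smallest number of loops made at any $z_i$ in round $k$, and put $\chi_k:=(1-\gamma/H)^{J_k}$. The $\chi_k$ are i.i.d., and
\[
\PP(\chi_k>1/2)\le\PP(J_k<H/\gamma)\le n\delta\lceil H/\gamma\rceil\le\gamma/40.
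\]
In each round $h_i$ is updated before $z_i$. Lemma~\ref{lem:targets}(d), \eqref{eq:loops} and $6\delta\le\gamma$ therefore give
\[
\psi^{(k+1)}\le(1-\gamma)\psi^{(k)}+\gamma\phi^{(k)}+\gamma^2M^{(k)},\qquad\phi^{(k+1)}\le\chi_k\phi^{(k)}+6\gamma M^{(k)}.
\]
Using $M\le m+\psi+\phi$ and $25\gamma\le0.1$, we obtain
\[
\psi^{(k+1)}+4\gamma\phi^{(k+1)}\le(1-0.9\gamma)\psi^{(k)}+(0.275+\chi_k)\,4\gamma\phi^{(k)}+25\gamma^2m^{(k)}.
\]
Lemma~\ref{lem:targets}(c), applied to a state attaining $m^{(k)}$, gives $m^{(k+1)}\ge(1-0.8\gamma)m^{(k)}$. Thus $v_k:=(\psi^{(k)}+4\gamma\phi^{(k)})/m^{(k)}$ satisfies
\[
v_{k+1}\le\Gamma_kv_k+26\gamma^2,\qquad\Gamma_k:=\begin{cases}1-\gamma/10&\text{if }\chi_k\le1/2,\\2&\text{otherwise.}\end{cases}
\]

We have $\E\Gamma_k\le1-\gamma/20$. Extend $(\Gamma_k)$ to a two-sided i.i.d.\ sequence. Then
\[
v_k\le v_1\Gamma_1\cdots\Gamma_{k-1}+26\gamma^2\sum_{l\ge0}\Gamma_{k-1}\cdots\Gamma_{k-l}.
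\]
The first term is almost surely summable in $k$. The second is stationary and ergodic, with mean at most $520\gamma$. During round $k$ we have $\psi_t\le\psi^{(k)}+\gamma\phi^{(k)}+\gamma^2M^{(k)}$ and $m_t\ge(1-\gamma)m^{(k)}$. Hence $\rho_k\le2v_k+\gamma$ and $e_k\le2v_k+3\gamma$. The ergodic theorem completes the proof.
\end{proof}

\begin{lem}\label{lem:decr}
Let $n=1$, let $(\gamma_k)$ be nonincreasing, and put $\Pi_k:=\prod_{j=1}^k(1-\gamma_j/H)$. Let $J\in\N$ and $2\le k_0<k_1<\infty$, and let $\tau\ge\max\{\Pi_J,\gamma_J,3\delta H\}$ satisfy $4k_1\tau<1$. Then, with probability at least $1-J\delta$,
\[
\rho_k\le\frac{10}{\gamma_{k_1}\Pi_{k_1}}\Big(e^{-(k_0-2)\gamma_{k_0}}+5k_1\tau\Big)\qquad\text{for all }k_0\le k\le k_1.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:decr}]
With probability at least $1-J\delta$, the first stay at $z_1$ has at least $J$ loops. We work on this event and within the first $k_1$ rounds. Put $M_t^*:=\max_{s\le t}M_s\ge H$.

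Every exit has learning rate at most $\gamma_J$. By \eqref{eq:loops}, at all times after the first $J$ loops,
\[
U_t(z_1)\le\Pi_JH+k_1(3\delta H+2\gamma_J)M_t^*\le4k_1\tau M_t^*<M_t^*.
\]
So exits do not increase $M^*$. By Lemma~\ref{lem:targets}(d), neither do loops or updates at $h_1$. Therefore $M_t^*=\max_{s\le t}m_s$.

From round $2$ on, the targets at $h_1$ are at most $5k_1\tau M_t^*$. In rounds $k\ge k_0$ this gives
\[
\psi_t\le\Big(\prod_{j=2}^{k_0-1}(1-\gamma_j)+5k_1\tau\Big)M_t^*.
\]

It remains to show that $m_t\ge\gamma_{k_1}\Pi_{k_1}m_s/10$ for $s\le t$. Let $s'\ge s$ be the next time at which the chain is at $\ell_0$. A state attaining $m_s$ is updated at most once during $[s,s')$, so $m\ge m_s/5$ on $[s,s']$ by Lemma~\ref{lem:targets}(c). If $t>s'$, then Lemma~\ref{lem:targets}(a) gives $U_{s'+1}(\ell_0)\ge\gamma_{k_1}m_s/10$, and \eqref{eq:decay} gives $U_t(\ell_0)\ge\Pi_{k_1}U_{s'+1}(\ell_0)$.
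\end{proof}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
In each case the constants can be chosen so that $\alpha\ge1/2$ and $\gamma\le1/250$. Take $\delta$ as in Lemma~\ref{lem:const}, and take $k_0=1$ and $k_1=\infty$. Whenever \eqref{eq:freq} holds, Lemmas~\ref{lem:growth} and~\ref{lem:const} and \eqref{eq:lln} give, almost surely,
\begin{equation}\label{eq:exponent}
\liminf_{k\to\infty}\frac{\log u_k(0)}{\gamma k}\ge p_*\log(1+w)+\log\alpha-17600\gamma.
\end{equation}
The lengths of the rounds are i.i.d.\ with finite mean. For the first assertion it therefore suffices to make the right-hand side positive.

(i) Use Lemma~\ref{lem:freq}(a). The right-hand side is at least $\sqrt\gamma/100-2(1-\alpha)-17600\gamma$. This is positive if $C_0$ is large and $c_0$ is small.

(ii) Let $n:=\lfloor(N-1)/4\rfloor$ and $s:=\frac12\sqrt{\gamma\log N}$, so that $1-\alpha\le2s/\sqrt{4+\nu}$. Choose $\sigma\in(0,1/4)$ with $(1-\sigma)(1-2\sigma)>2/\sqrt{4+\nu}$ and use Lemma~\ref{lem:freq}(b). As $N\to\infty$ and $s\to0$, we have $\gamma=o(s)$, and the right-hand side is at least
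\[
s\Big((1-\sigma)(1-2\sigma)-\frac2{\sqrt{4+\nu}}-o(1)\Big).
\]
This is positive if $N_\nu$ is large and $c_\nu$ is small.

(iii) Choose $1/2<w<p<1$, depending only on $\alpha_0$, with $\alpha_0(1+w)>1$. Take $n$ as in (ii) and use Lemma~\ref{lem:freq}(c). There $\gamma T$ is bounded in terms of $\alpha_0$, while $\log N\ge C_{\alpha_0}/\gamma$. So $p_*$ is as close to $1$ as we wish if $C_{\alpha_0}$ is large. The right-hand side is then positive for small $c_{\alpha_0}$.

With projection, each updated entry of $U$ is replaced by its minimum with $H$. Lemma~\ref{lem:targets} concerns a single target and is unaffected. The proof of Lemma~\ref{lem:const} also stands, because its upper bounds persist and its lower bounds on $m$ are below $H$. The right-hand side of \eqref{eq:rec} is replaced by its minimum with $H$. Since $1+Z_k(i)\le2$, the induction in Lemma~\ref{lem:growth} works with
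\[
B_{k+1}:=\min\{H/2,\ B_kG_k(1-8\gamma e_k)\}.
\]
The estimates behind \eqref{eq:exponent} show that $\prod_{j\le k}G_j(1-8\gamma e_j)\to\infty$ almost surely. Hence $B_k=H/2$ infinitely often, and $u_k(0)\ge B_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $b:=\sqrt{8\log N/\gamma}\ge2$ and $\kappa:=e^{b\gamma/8}$. Let $\pi$ be the invariant law of $(S_t)$. For $\beta>1$ and $T\in\N$, define a norm on processes by
\[
[F]:=\Big(\sum_{t=0}^T\beta^t\,\E\big[|F_t|^b/\pi(S_t)\big]\Big)^{1/b}.
\]
All norms below are finite, because each $U_t$ is bounded. Constants $C$ may depend on the instance, $\gamma$ and $\beta$, but not on $T$. Write $\widetilde U_t:=U_t(S_t)$.

\emph{Step 1: an entry at the times it is visited.} By \eqref{eq:U}, \eqref{eq:R} and Lemmas~\ref{lem:dual} and~\ref{lem:step}, every $s\in\X\times A$ satisfies
\[
\E[U_{t+1}(s)^b]-\E[U_t(s)^b]\le\gamma\,\E\big[\one\{S_t=s\}(\kappa^bR_t^b-\widetilde U_t^b)\big].
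\]
Multiply by $\beta^t/\pi(s)$, sum over $s$ and $t\le T$, and sum by parts. Using $U_t(s)\le R_t/\alpha$, we get
\[
\gamma[\widetilde U]^b\le\gamma\kappa^b[R]^b+\sum_s\frac{U_0(s)^b+(\beta-1)\alpha^{-b}[R]^b}{\pi(s)}.
\]
Hence $[\widetilde U]\le\kappa_\beta[R]+C$, where $\kappa_\beta$ does not depend on $T$ and tends to $\kappa$ as $\beta\downarrow1$.

\emph{Step 2: an entry between its visits.} Let $\tau_s$ be the first positive time at which the chain is at $s$. An excursion from $s$ visits $s'$ on average $\pi(s')/\pi(s)$ times \cite[Section 1.7]{No}, and $\tau_s$ has exponential tails. Therefore
\[
N_\beta:=\max_s\ \pi(s)\,\E\Big[\sum_{t=1}^{\tau_s}\frac{\beta^t}{\pi(S_t)}\,\Big|\,S_0=s\Big]\longrightarrow|\X||A|\le N\qquad\text{as }\beta\downarrow1.
\]
Suppose that $S_j=s$. From time $j+1$ up to and including the next visit to $s$,
\[
U_t(s)=U_{j+1}(s)\le(1-\gamma)\widetilde U_j+2\gamma R_j.
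\]
This bound is known at time $j$. Split the sum defining $[U(s)]^b$ into these excursions, complete the last one, and apply the Markov property at each $j\le T$. For $\beta$ near $1$, the times up to the first visit contribute at most a constant. Summing over $s$ gives
\[
\big[\|U\|_\infty\big]^b\le\sum_s[U(s)]^b\le C+N_\beta\big[(1-\gamma)\widetilde U+2\gamma R\big]^b.
\]

\emph{Step 3: conclusion.} Since $R_t=r_0+\alpha\|U_t\|_\infty$, Steps 1 and 2 yield
\[
[R]\le C\beta^{T/b}+\alpha N_\beta^{1/b}\big((1-\gamma)\kappa_\beta+2\gamma\big)[R].
\]
As $\beta\downarrow1$, the coefficient of $[R]$ tends to a limit which is at most
\[
\alpha N^{1/b}\kappa(1+\gamma)\le\alpha\exp\Big(\sqrt{\tfrac12\gamma\log N}+\gamma\Big).
\]
This is less than $1$ by \eqref{eq:cond}. For a fixed $\beta$ close enough to $1$ we obtain $\beta^T\E[R_T^b]\le[R]^b\le C\beta^T$ for all $T$. Since $b\ge2$, the algorithm is stable.
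\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
If $\alpha<1/2$, then $Y_t\le2R_t$ gives $\|U_t\|_\infty\le\max\{\|U_0\|_\infty,\,2r_0/(1-2\alpha)\}$ by induction. Both lower bounds on $\gamma^*$ follow from \eqref{eq:cond} and $\log(1/\alpha)\ge1-\alpha$. The asymptotic upper bound follows from Theorem~\ref{thm:div}(ii).

For the remaining upper bound, suppose first that $1-\alpha$ is below a small absolute constant. Use Theorem~\ref{thm:div}(ii) with $\nu=1$ if $N\ge N_1$, and Theorem~\ref{thm:div}(i) if $N<N_1$. For all other $\alpha\ge\alpha_0$ it suffices to bound $\gamma^*\log N$ in terms of $\alpha_0$. This follows from Theorem~\ref{thm:div}(iii) if $\log N\ge C_{\alpha_0}/c_{\alpha_0}$, and from $\gamma^*\le1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $n=1$ and $p=1/2$. All limits are as $H\to\infty$. For $k_0$ chosen below, put
\[
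\gamma:=\gamma_{k_0},\qquad\Delta:=\lfloor10^{-3}k_0\rfloor,\qquad k_1:=k_0+\Delta.
\]
For both schedules $k\gamma_k$ is nondecreasing, so $(1-10^{-3})\gamma\le\gamma_k\le\gamma$ for $k_0\le k\le k_1$. Take $w$ and $T$ as in Lemma~\ref{lem:freq}(a). We will arrange that
\begin{itemize}
\item[(1)] $\gamma$ is below a small absolute constant, $\sqrt\gamma H\ge10^3$, and $T/k_0\to0$;
\item[(2)] $3\delta\le\gamma$, and $\rho_k\le\gamma$ on the whole window with probability tending to $1$.
\end{itemize}
Assume this for the moment. By \eqref{eq:cheb}, with probability tending to $1$ the sum of the $I_j$ over the window is at least $\Delta/9$. If also $e_j\le3\gamma$ on the window, the sum in Lemma~\ref{lem:growth} is at least
\[
\Delta\gamma\Big(\frac{1-10^{-3}}9\log\Big(1+\frac{\sqrt\gamma}8\Big)-\frac2H-48\gamma\Big)\ge\frac{\Delta\gamma^{3/2}}{100}.
\]
By \eqref{eq:decay} and Lemma~\ref{lem:targets}(c), $\min_iu_{k_0}(i)\ge\gamma\Pi_{k_0}H/5$. So, with probability tending to $1$,
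\begin{equation}\label{eq:peak}
\log u_{k_1}(0)\ge\log(\gamma\Pi_{k_0}/5)+\frac{\Delta\gamma^{3/2}}{100}.
\end{equation}

(i) Here $\gamma_k=\Pi_k=H/(H+k)$. Let $k_0:=\lceil\Lambda H\rceil$ for a large absolute constant $\Lambda$. Then $\gamma\to1/(1+\Lambda)$ and $T$ is bounded, so (1) holds. Apply Lemma~\ref{lem:decr} with
\[
\delta=H^{-4},\qquad J=\lceil H^3\rceil,\qquad\tau=H^{-2}.
\]
It gives $\rho_k=O(1/H)$ on the window with probability $1-O(1/H)$, so (2) holds.

By \eqref{eq:peak}, $u_{k_1}(0)\ge e^{c_1H}$ for a small absolute constant $c_1$. After decreasing $c_1$ if necessary, \eqref{eq:decay} gives
\[
u_k(0)\ge\Pi_{k_1}H\ge c_1H\quad(k\le k_1),\qquad u_k(0)\ge\Pi_{k-1}u_{k_1}(0)\ge e^{c_1H}/k\quad(k>k_1).
\]
The stated bound follows, because $U_t(\ell_0)=u_k(0)$ for some $k\le t+1$. A round has expected length at most $4+1/\delta$ and visits any given state with probability at least $1/2$. This bounds the hitting times.

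(ii) Let $k_0:=\lceil(10^{-6}H)^{2/\omega}\rceil$. Then $\sqrt\gamma H\to10^6$, and $k_0\gamma=k_0^{1-\omega}$ grows like a positive power of $H$. So (1) holds. Since $1-\omega>1/3$,
\[
\log(1/\Pi_{k_1})\le\frac2H\sum_{j\le k_1}j^{-\omega}\le\frac{7k_0\gamma}H.
\]
The first term of the bound in Lemma~\ref{lem:decr}, including its prefactor, is therefore $o(\gamma)$. Choose $\tau$ so small that the second is at most $\gamma/2$. Then choose $J$ with $\Pi_J,\gamma_J\le\tau$, and finally $\delta\le\min\{\tau/(3H),1/(JH)\}$. This gives (2).

We have $k_0\gamma^{3/2}=k_0^{1-3\omega/2}\ge10^{-6}H^{2/\omega-3}$, whereas $\log(1/\gamma)=O(\log H)$. Hence \eqref{eq:peak} yields
\[
\log u_{k_1}(0)\ge k_0\gamma^{3/2}\big(10^{-5}-7\cdot10^{-6}-o(1)\big)\ge c_1H^{2/\omega-3}.\qedhere
\]
\end{proof}

\end{document}
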